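# A PRODUCT LAW FOR THE STAGED LEARNING OF HALFSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langford's Staged Learning model fixes a hypothesis gradually, with one decision at each level of a hierarchy of tasks. How much data does the first decision need? We answer this for a halfspace whose real weights are frozen in blocks, in the agnostic setting under 0–1 loss. Suppose the blocks have sizes $w_1,\dots,w_D$ and the lower levels have enough data. Then $\Theta(\prod_d(w_d+1)/\epsilon^2)$ top-level draws are necessary and sufficient to choose the top block with expected excess error $\epsilon$. This holds for all $\epsilon$ below an absolute constant, with constants independent of the depth and the block sizes. Freezing $W$ weights one at a time thus takes $\Theta(2^W/\epsilon^2)$ top-level draws. The same method shows that proper agnostic learning of a shared linear map $\mathbb R^p\to\mathbb R^k$ for halfspaces, $2\le k<p$, takes $\Theta(k^2(p-k)/\epsilon^2)$ tasks. The lower bounds come from a test of integrality whose range grows doubly exponentially with depth while its margin stays constant.

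## 1. Introduction

Baxter's Learning to Learn model [3] uses a sample of tasks to choose a hypothesis space. Langford [7] extended it to hierarchies of any depth, and bounded the number of draws needed at each level by the capacity of an associated loss space. He proposed implementing the hierarchy in a neural net by freezing more weights at each step from the root to a task. He evaluated the capacities only in a finite Boolean example, and left lower bounds on the number of tasks open.

One might expect the cost of a stage to be the number of weights it freezes, or at worst the number of weights in the net. We show that both guesses fail for a single threshold unit. The cost of a stage is multiplied by the size, plus one, of every stage below it.

**1.1. An example: One weight at a time.** Take a halfspace with $W$ weights and freeze one weight at each of $W$ levels. The root chooses a single real number. We will see that this choice needs order $2^W$ draws, although the whole halfspace can be learned on any one task from $O(W)$ examples at the same fixed accuracy.

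The reason is that the minimizations at later stages act as a prover, and the random draws act as a verifier. To certify that a number is an integer of $2B$ bits, one free weight names its upper half. A random combination of the two halves, with about $B$ bits, is passed to the next level. Each level doubles the number of bits of the root's weight that affect the error. The difficulty is to keep that effect above a constant at every depth.

**1.2. Main results.** Let $\Pi_d=\prod_{j\le d}(w_j+1)$, where level 1 is the bottom and level $D\ge2$ is the top. Let $n_d$ be the number of draws made from each node at level $d$. All results concern agnostic 0–1 loss, unrestricted real weights, and learners that must commit to a value of the top block. The lower bounds are worst case over distributions, and $c,C>0$ denote absolute constants.

1. Staged empirical minimization has expected excess error at most $C\sum_d\sqrt{\Pi_d/n_d}$ (Theorem 3).
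2. Every learner has expected excess error at least $c\min\{1,\sqrt{\Pi_D/n_D}\}$, even with unlimited data below the top (Theorem 4).
3. If $n_d\le c\,\Pi_d$ at any one level $2\le d<D$, the excess error is at least $c$, however much data the other levels have (Theorem 5).
4. For halfspaces over a shared linear map $\mathbb R^p\to\mathbb R^k$ with $2\le k<p$, and with enough examples per task, a proper learner needs $\Theta(k^2(p-k)/\epsilon^2)$ tasks for small $\epsilon$ (Theorem 2). The previous upper bound was $\tilde O(pk^2/\epsilon^4)$ [1].

The constants in the lower bounds are very small, so these results describe orders of growth only.

**1.3. Paper organization.** Section 2 gives the model and states the Integrality Test Theorem, on which all the lower bounds rest. Section 3 treats Learning to Learn with a linear representation. Section 4 proves the product law and does not depend on Section 3. Section 5 gives examples and Section 6 discusses open problems. Appendix A lists notation, and Appendix B proves the Integrality Test Theorem.

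## 2. Preliminaries

**2.1. Framework.** The weights are $\theta=(\theta_1,\dots,\theta_D)$, with $\theta_d\in\mathbb R^{w_d}$, $w_d\ge1$ and $W=\sum_d w_d$. Block $\theta_D$ is frozen first. An example is $z=(x_0,x,y)\in\mathbb R\times\mathbb R^W\times\{0,1\}$. The prediction is $\mathbf 1[x_0+\langle\theta,x\rangle\ge0]$, and $V_0(\theta;z)$ is its 0–1 loss. We identify an affine inequality $\phi(\theta)\ge0$ with the example of label 1 whose loss indicates that the inequality is violated.

An *environment* of depth 0 is an example. An environment of depth $d$ is a finitely supported distribution over environments of depth $d-1$. Depth 1 gives tasks and depth 2 gives families of tasks. Finite support avoids questions of measurability, and no bound depends on the size of the support. Any environment can be made deeper by taking point masses. For $\pi$ of depth $d$, define its error and its value by

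$$E_d(\theta_{\ge d};\pi)=\mathbb E_{\pi'\sim\pi}V_{d-1}(\theta_{\ge d};\pi'),\qquad V_d(\theta_{>d};\pi)=\min_{\theta_d}E_d(\theta_{\ge d};\pi).$$

A *sample* $\hat\pi$ of shape $(n_1,\dots,n_d)$ is formed by making $n_d$ independent draws from $\pi$ and sampling each recursively. We regard $\hat\pi$ as an environment, with uniform distributions at its nodes.

A learner, possibly randomized, sees a sample from an environment $\pi$ of depth $D$ and outputs $\hat\theta_D$. Its *excess error* is $E_D(\hat\theta_D;\pi)-V_D(\pi)$. For $D=2$ this is Baxter's criterion. *Staged empirical minimization* minimizes $E_D(\cdot\,;\hat\pi)$. It is Langford's algorithm with empirical minimization at every level.

**2.2. Tools.** We use two standard bounds.

- **Sign patterns** [6]. If $s\ge w$, then $s$ polynomials of degree at most $\Delta\ge1$ on $\mathbb R^w$ take at most $(8e\Delta s/w)^w$ sign vectors in $\{-,0,+\}^s$.
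- **Chaining** [4, 14]. Suppose that under every distribution, every $\epsilon$-separated subset in $L_1$ of a class of $[0,1]$-valued functions has log size at most $\Lambda\ln(eR/\epsilon)$, for all $\epsilon\le1$, where $\Lambda,R\ge1$. Then the expected uniform deviation of means of $n$ draws is $O(\sqrt{\Lambda\ln(eR)/n})$.

The next four lemmas are versions of known arguments. The first adapts Dudley's packing argument [4].

**Lemma 1.** *Let $F_\theta$ and $\tilde F_\theta$, for $\theta\in\mathbb R^w$, be $[0,1]$-valued random variables with $\mathbb E|F_\theta-\tilde F_\theta|\le\epsilon/4$ for each $\theta$, where $\epsilon\le1$. Suppose that, for each outcome, $\tilde F_\theta$ is determined by the signs of $s$ polynomials in $\theta$ of degree at most $\Delta$. If $T$ of the $F_\theta$ are $\epsilon$-separated in $L_1$, then $\ln T\le2w\ln(64e\Delta s/\epsilon)$.*

*Proof.* Any two of the corresponding $\tilde F_\theta$ differ with probability at least $\epsilon/2$. By a union bound, some $r=\lceil4\ln T/\epsilon\rceil$ outcomes distinguish all pairs. Hence $T\le(8e\Delta\max\{rs,w\}/w)^w$. With $x=(\ln T)/w$, this gives $e^x\le8e\Delta s(1+4x/\epsilon)\le(64e\Delta s/\epsilon)e^{x/2}$. □

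A *circuit* of a matrix $A$ with $w$ columns is a nonzero vector $c$ of minimal support with $c^\top A=0$. Its support has size at most $w+1$ and determines it up to scale.

**Lemma 2.** *The set $\{\operatorname{sgn}(Au+b):u\in\mathbb R^w\}$ is determined by the pairs $(\operatorname{sgn}c,\operatorname{sgn}\langle c,b\rangle)$, where $c$ ranges over the circuits of $A$.*

*Proof.* By Motzkin's transposition theorem [12], a sign vector $\sigma$ is missing exactly when it has a certificate. This is a vector $c$ with $c^\top A=0$ and all $c_i\sigma_i\ge0$, such that either $\langle c,b\rangle<0$, or $\langle c,b\rangle=0$ and some $c_i\sigma_i>0$. Every such $c$ is a sum of circuits whose nonzero entries agree in sign with $c$ [11]. If one of these circuits has negative product with $b$, it is a certificate. Otherwise all have product zero, and one has $c_i\sigma_i>0$ for some $i$. So it suffices to examine circuits. □

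**Lemma 3.** *Let $\omega\in\{0,1\}^S$ and $\rho=\frac13\min\{1,\sqrt{S/n}\}$. An observation is a pair $(i,b)$, with $i$ uniform in $\{1,\dots,S\}$ and $b=\omega_i$ with probability $(1+\rho)/2$. For every estimator $\hat\omega$ based on $n$ observations, there is an $\omega$ such that, on a fresh observation,*

$$\Pr[b\ne\hat\omega_i]-\Pr[b\ne\omega_i]\ge\rho/4 .$$

*Proof.* This is Assouad's argument. The difference is $\rho$ times the expected fraction of wrong digits. Flipping one digit changes the law of the sample by KL divergence at most $3n\rho^2/S\le1/3$, and hence by total variation less than $1/2$. For uniformly random $\omega$, each digit is therefore wrong with probability at least $1/4$. □

**Lemma 4** (see [13]). *For all integers $S,L\ge1$ there is an $S\times LS$ zero-one matrix, with at most four ones per column, in which every nonempty set of at most $S/(3000L)$ columns has a row containing exactly one 1.*

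*Proof.* Let each column choose four rows independently and uniformly. A set of $s$ columns can fail only if at least $2s$ of its $4s$ choices repeat earlier choices. This has probability at most $2^{4s}(4s/S)^{2s}$. There are at most $(eLS/s)^s$ such sets, so the total failure probability is at most $\sum_s(256eLs/S)^s\le\sum_{s\ge1}4^{-s}<1$. □

**2.3. Integrality Test Theorem.** A *test* of depth $d$ is an environment of depth $d$ made of weak affine inequalities in $\theta_1,\dots,\theta_d$ and one further real variable $g$, its input. Write $T(g)$ for its value. Any affine function of the higher weights may be substituted for $g$.

**Theorem 1.** *There are absolute constants $\tau,\Gamma\in(0,1/2)$ with the following property. For all $d\ge1$, $w_1,\dots,w_{d-1}\ge1$ and $w_d\ge0$, some test of depth $d$ satisfies*

- *$T(g)\ge\tau$ for every real $g$;*
- *$T(g)=\tau$ for every integer $g$ with $|g|\le2^{20\Pi_d}$;*
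- *$T(g)\ge\tau+\Gamma$ for every $g\notin\mathbb Z$.*

*Proof.* See Appendix B. ∎

Let $\gamma=\Gamma/2$ and $v=(1-2\gamma)\tau$, and write $\{\xi\}$ for the fractional part of $\xi$.

**Corollary 1.** *Let $d\ge1$, and let $\xi,\kappa$ be affine functions of $\theta_{>d}$. There is an environment $\operatorname{Probe}_d(\xi,\kappa)$ of depth $d$, made of weak inequalities, whose value is at least $v+\gamma\mathbf 1[\{\xi\}>\kappa]$. Equality holds whenever $|\xi|\le2^{10\Pi_d}$.*

*Proof.* Reserve one coordinate $h$ of $\theta_d$. Apply Theorem 1 to the remaining weights, with input $h$. Their product is $w_d\Pi_{d-1}\ge\Pi_d/2$. Mix this test, with weight $1-2\gamma$, and the inequalities $\xi-h\ge0$ and $\xi-h\le\kappa$, with weight $\gamma$ each.

The value is always at least $v$. If $\{\xi\}>\kappa$, then $h$ either violates one of the two inequalities or is not an integer. The latter costs at least $(1-2\gamma)\Gamma\ge\gamma$. Taking $h=\lfloor\xi\rfloor$ gives equality. □

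Probes can read digits. For $1\le j\le m\le\Pi_d$, put

$$\xi_j(g)=\frac{g}{2\cdot16^{j-1}},\qquad \operatorname{dig}_j(g)=\lfloor2\{\xi_j(g)\}\rfloor .$$

Call $g$ *clean* if $g=\sum_{j=1}^m\omega_j16^{j-1}$ with all $\omega_j\in\{0,1\}$. In that case

$$\xi_j(g)\in\mathbb Z+\omega_j/2+[0,1/30),\tag{1}$$

and so $\operatorname{dig}_j(g)=\omega_j$. For $b\in\{0,1\}$, the *digit probe* $\operatorname{Probe}_d(\xi_j(g)-b/2,\,1/4)$ therefore has value at least

$$v+\gamma\mathbf 1[b\ne\operatorname{dig}_j(g)]\tag{2}$$

for every real $g$, with equality for clean $g$.

## 3. Learning to Learn

**3.1. Model.** Here inputs lie in $\mathbb R^p$. A representation is a $k$-dimensional subspace $U\subset\mathbb R^p$, the row space of a linear map to $\mathbb R^k$. A map of lower rank can be enlarged without increasing its error. Each task uses its best classifier $\mathbf 1[\langle f,x\rangle+t\ge0]$ with $f\in U$ and $t\in\mathbb R$. The learner sees $n_2$ tasks with $n_1$ examples each and must output a representation. Excess error is defined as before. This is the proper agnostic problem of [1]. We assume $2\le k<p$.

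**3.2. Mapping.** We first work with an auxiliary problem. A *cone task* $P$ is a finitely supported distribution over inequalities $\langle f,x\rangle\ge0$. Its *cost* for $U$ is the least probability of violation over unit vectors $f\in U$.

Given a subspace $F$ and a nonzero linear form $f_0$, the *guard* for $(F,f_0)$ is the equal mixture of two random inequalities:

- $\pm\langle s,f\rangle\ge0$, where $s$ is a random subset sum of a basis of $F^\perp$;
- $Mf_0(f)\pm\langle s,f\rangle\ge0$, where $s$ is uniform in $\{0,1\}^p$.

The signs are uniform. A random subset sum of numbers that are not all zero is nonzero with probability at least $1/2$. Hence every nonzero $f$ outside $\{f\in F:f_0(f)>0\}$ violates the guard with probability at least $1/8$. Any given finite collection of vectors inside that set satisfies it surely, once $M$ is large.

Write $f=(a,u,g)\in\mathbb R^r\times\mathbb R^w\times\mathbb R^{p-k}$, where $r=\lceil k/2\rceil$ and $w=\lfloor k/2\rfloor$. For a $(p-k)\times r$ matrix $G$, let $U_G$ be the set of all $(a,u,Ga)$. Call $G$ clean if all its entries are clean with $m=w+1$. We use three kinds of cone task. In the first two, $c$ is a uniformly random nonzero 0/1 vector.

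| Kind | Probability | $F$ | $f_0$ |
|---|---|---|---|
| I | $7/16$ | $\mathbb R\cdot(0,c,0)$ | $\langle c,u\rangle$ |
| II | $7/16$ | $\{f:a\in\mathbb Rc\}$ | $\langle c,a\rangle$ |
| III, index $(i,j,l)$, label $b$ | $1/8$ in total | $\{f:a\in\mathbb Re_i\}$ | $a_i$ |

Kinds I and II are just guards. Kind III mixes its guard, with weight $8/9$, and a digit probe of depth 1, with weight $1/9$. The probe has $\theta_1=u$ and tests digit $l$ of $g_j$ against $b$. Its constant terms are multiplied by $a_i$ to make it homogeneous. We take $M$ large enough that, for every clean $G$, the guards accept $(0,c,0)$, $(c,0,Gc)$ and $(e_i,u^*,Ge_i)$ respectively, where $u^*$ is optimal for the probe.

**Lemma 5.** *Each $U$ can be assigned a matrix $G$ such that, for every distribution of $(i,j,l,b)$, the expected cost of $U$ is at least*

$$\tfrac1{72}\big(v+\gamma\Pr[b\ne\operatorname{dig}_l(G_{ji})]\big).$$

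*For clean $G$, the subspace $U_G$ attains this bound.*

*Proof.* If $U$ contains $0\times\mathbb R^w\times0$ and projects onto the $a$ coordinates, then $U=U_G$ for some $G$, by counting dimensions. Suppose one of these conditions fails. A proper subspace contains at most half of the nonzero 0/1 vectors, so kind I or kind II contributes at least $\frac7{16}\cdot\frac12\cdot\frac18>\frac1{72}$. We may then assign $G=0$.

Now let $U=U_G$ and consider a task of kind III. A vector outside the guarded set costs at least $1/9$. A vector inside it can be rescaled so that $a=e_i$, and then $g_j=G_{ji}$. The bound and the case of equality follow from (2). □

**Lemma 6.** *These finitely many cone tasks can be replaced by classification tasks with two properties. For each $U$ there is a $U'$ such that, on every task, the error of $U$ is at least one third of the cost of $U'$. For clean $G$, the error of $U_G$ on every task is at most one third of its cost.*

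*Proof.* Let $z$ be the unit vector in the direction of the task's form $f_0$. For small $\iota>0$, give probability $1/3$ each to the labeled example $(z,1)$, to $(-z,0)$, and to $(x/\iota,1)$ with $x$ drawn from the cone task. The second property follows by taking $t=0$ and the vectors listed above.

A classifier that errs on one of the first two examples has error at least $1/3$. Otherwise $f\ne0$ and $|t|\le\|f\|$. After scaling to $\|f\|=1$, it errs whenever $\langle f,x\rangle<-\iota$. So the error of $U$ is at least one third of its cost with all inequalities relaxed by $\iota$.

Choose a subset of the inequalities of each task. Consider the configurations consisting of a subspace and one unit vector in it per task, such that each vector satisfies its chosen subset up to $\iota$. They form a compact set which shrinks as $\iota\downarrow0$. If this set is nonempty for all $\iota>0$, it is nonempty for $\iota=0$. There are finitely many choices of subsets. So for small enough $\iota$, every choice that is feasible with slack $\iota$ is feasible exactly. This supplies $U'$. □

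**3.3. The number of tasks.**

**Theorem 2.** *Let $2\le k<p$. Empirical minimization has expected excess error at most*

$$C\Big(\sqrt{k/n_1}+\sqrt{k^2(p-k)/n_2}\Big).$$

*Every proper learner has expected excess error at least $c\min\{1,\sqrt{k^2(p-k)/n_2}\}$ on some environment, even if it is given its $n_2$ tasks exactly.*

*Proof.* A clean $G$ holds $S=r(p-k)(w+1)\ge k^2(p-k)/4$ arbitrary digits. Draw the index and label of each task of kind III as in Lemma 3. By Lemmas 5 and 6, the learner's output determines an estimate of the digits, and its excess error is at least $\gamma/216$ times the difference in Lemma 3. The other tasks carry no information about the digits. This proves the lower bound.

For the upper bound, let $\nu=k(p-k)$. Every $U$ is the row space of a matrix $B=[I_k\mid G]$, up to one of $\binom pk\le2^\nu$ arrangements of the columns. Fix a distribution over tasks. Let $F_U$ be the best error of $U$ on a random task, and $\tilde F_U$ its best training error on $N=O(k/\epsilon^2)$ examples from that task. The VC bound for halfspaces gives $\mathbb E|F_U-\tilde F_U|\le\epsilon/4$.

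By Lemma 2 and Cramer's rule, $\tilde F_U$ is determined by the signs of the minors of the matrix with rows $(Bx_i,1)$. There are $\exp(O(k\ln(e/\epsilon)))$ minors, each of degree at most $k$ in the $\nu$ entries of $G$. Lemma 1 bounds the log packing number by $O(\nu k\ln(e/\epsilon))$.

A sample of $n_1$ examples is itself a task. Chaining therefore shows that the average training error converges to its expectation, uniformly in $U$, at rate $O(\sqrt{\nu k/n_2})$. For each $U$, that expectation is within $O(\sqrt{k/n_1})$ of the true error. □

**3.4. Comparison with previous work.** Aliakbarpour et al. [1] prove that $\tilde O(pk^2/\epsilon^4)$ tasks suffice for this problem. They also show that the corresponding multitask class has VC dimension $\Theta(pk+kn_2)$ for $n_2>k$, so the representation contributes only $pk$ there. Theorem 2 shows that the extra factor of $k$ in their metalearning bound is necessary when $p\ge2k$. It also reduces $\epsilon^{-4}$ to $\epsilon^{-2}$ and removes the logarithms. They give an improper learner that uses fewer tasks, so properness matters.

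## 4. Staged Learning

**4.1. Convergence theorem.**

**Lemma 7.** *Let $\hat\pi$ be a sample of shape $(N_1,\dots,N_d)$, with $N_j\ge w_j+1$. Then $V_d(\theta_{>d};\hat\pi)$ is determined by the signs of at most $s_d$ affine functions of $\theta_{>d}$, where $s_0=1$ and*

$$s_j=\big(eN_js_{j-1}/(w_j+1)\big)^{w_j+1}.$$

*Proof.* By induction, $E_d$ is determined by the signs of a vector $A\theta_d+b(\theta_{>d})$ of length at most $N_ds_{d-1}$, with $b$ affine. Its minimum over $\theta_d$ is determined by the set of attainable sign vectors. Apply Lemma 2, and count the supports of size at most $w_d+1$. □

**Theorem 3.** *There is an absolute constant $C$ such that, for every $d$, every environment $\pi$ of depth $d$, and every fixed $\theta_{>d}$,*

$$\mathbb E\sup_{\theta_d}\big|E_d(\theta_{\ge d};\hat\pi)-E_d(\theta_{\ge d};\pi)\big|\le C\sum_{j\le d}\sqrt{\Pi_j/n_j}.\tag{3}$$

*In particular, staged empirical minimization has expected excess error at most $2C\sum_{d\le D}\sqrt{\Pi_d/n_d}$.*

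*Proof.* We induct on $d$, keeping $C\ge1$ fixed. The statement at depth $d-1$ implies, for every $\pi'$ of that depth and every fixed $\theta_{\ge d}$,

$$\mathbb E\big|V_{d-1}(\theta_{\ge d};\hat\pi')-V_{d-1}(\theta_{\ge d};\pi')\big|\le C\sum_{j<d}\sqrt{\Pi_j/n_j}.\tag{4}$$

For $d=1$ both sides are zero.

We first bound the packing numbers of the functions $V_{d-1}(\theta_{\ge d};\cdot)$, indexed by $\theta_d$, under an arbitrary distribution of $\pi'$. Approximate them using an auxiliary sample of shape

$$N_j=\big\lceil(8Cj^2/\epsilon)^2\,\Pi_j\big\rceil .$$

By (4), the expected approximation error is at most $\epsilon\sum_j1/(8j^2)\le\epsilon/4$. Unrolling Lemma 7, with $\Pi_0=1$, gives

$$\frac{\ln s_{d-1}}{\Pi_{d-1}}\le\sum_{j<d}\frac{\ln\big(128e\,C^2j^4\,\Pi_{j-1}/\epsilon^2\big)}{\Pi_{j-1}}\le C_1\ln(eC/\epsilon).$$

Here $C_1$ is independent of $C$ and $d$, because $\Pi_{j-1}\ge2^{j-1}$. By Lemma 1, the log packing number is at most $C_2\Pi_d\ln(eC/\epsilon)$. Chaining bounds the expected uniform deviation on $n_d$ draws by $C_3\sqrt{\ln(eC)}\sqrt{\Pi_d/n_d}$. The constants $C_2,C_3$ are also independent of $C$ and $d$, so we can fix $C\ge C_3\sqrt{\ln(eC)}$ once for all depths.

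The children of the root of $\hat\pi$ are independent copies of $\hat\pi'$, where $\pi'\sim\pi$. Apply the deviation bound to their distribution. By (4), the mean under that distribution differs from $E_d(\theta_{\ge d};\pi)$ by at most $C\sum_{j<d}\sqrt{\Pi_j/n_j}$ for each $\theta_d$. Adding the two bounds gives (3). □

**4.2. Lower bound at the top level.**

**Theorem 4.** *For all $D\ge2$ and all block sizes, every learner has expected excess error at least $c\min\{1,\sqrt{\Pi_D/n_D}\}$ on some environment. This holds even if the learner is given its $n_D$ top-level draws exactly.*

*Proof.* Take $m=\Pi_{D-1}$. Clean values of the coordinates of $\theta_D$ hold $S=w_Dm\ge\Pi_D/2$ arbitrary digits. Given $\omega\in\{0,1\}^S$, a top-level draw chooses an index $(i,j)$ and a label $b$ as in Lemma 3. It returns the digit probe of depth $D-1$ that tests digit $j$ of $\theta_{D,i}$ against $b$.

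By (2), every $\theta_D$ has error at least $v+\gamma\Pr[b\ne\operatorname{dig}_j(\theta_{D,i})]$. The clean vector with digits $\omega$ has error exactly $v+\gamma\Pr[b\ne\omega_{ij}]$. Lemma 3 now gives expected excess error at least $\gamma\rho/4$. □

**Corollary 2.** *There is an absolute $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, the least $n_D$ for which some learner and some $n_1,\dots,n_{D-1}$ guarantee expected excess error $\epsilon$ is $\Theta(\Pi_D/\epsilon^2)$. The implied constants are absolute.*

*Proof.* Combine Theorems 3 and 4. □

**4.3. Lower bound at intermediate levels.** The learner is asked only for $\theta_D$, so one might hope to make up for a small $n_d$ with more draws elsewhere. This is impossible in general.

**Theorem 5.** *Let $2\le d<D$ and $n_d\le c\,\Pi_d$. Whatever the other sample sizes are, every learner has expected excess error at least $c$ on some environment.*

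*Proof.* Let $m=\Pi_{d-1}$ and $S=w_dm\ge\Pi_d/2$. Take the matrix $H$ of Lemma 4 with $L=200$, and index its rows by pairs $(i,j)$ with $i\le w_d$ and $j\le m$. For each column $r$, put

$$\psi_r(\theta_d)=\sum_{i,j}H_{(i,j),r}\,\xi_j(\theta_{d,i}).$$

A *codeword* is a string $H^\top\omega\bmod2$. By Lemma 4, any $S/600000$ or fewer columns of $H$ are linearly independent over $\mathbb F_2$. The corresponding coordinates of a uniformly random codeword are therefore independent and uniform.

Let $\sigma$ be the first coordinate of $\theta_D$. For $x\in\{0,1\}^{LS}$ and a sign $\pm$, let $\pi_x^\pm$ be the environment of depth $d$ that chooses a uniform column $r$ and returns

$$\operatorname{Probe}_{d-1}\big(\psi_r(\theta_d)-x_r/2,\ 3/8\pm\sigma\big).$$

Its value is always at least $v$. It has three further properties.

(a) *If $\pm\sigma=1/8$, the value is $v$ for every $x$.* Take $\theta_d=0$. Every fractional part is then $0$ or $1/2$.

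(b) *If $\pm\sigma=-1/8$ and $x=H^\top\omega\bmod2$, the value is $v$.* Take $\theta_d$ clean with digits $\omega$. Each column has at most four ones, so by (1) every fractional part is below $4/30<1/4$. The arguments of the probes are at most $2^{10m}$ in absolute value.

(c) *If $\pm\sigma\le0$, the average value over uniformly random $x$ is at least $v+\gamma/8$.* The second argument of each probe is now below $1/2$. So probe $r$ costs at least $v+\gamma$ unless $x_r=\lfloor2\{\psi_r(\theta_d)\}\rfloor$.

We count the strings $(\lfloor2\{\psi_r(\theta_d)\}\rfloor)_r$. They are periodic in each coordinate of $\theta_d$, with period $2\cdot16^{m-1}$. On the box $[0,2\cdot16^{m-1})^{w_d}$ we have $0\le2\psi_r<16^m$, so the string is determined by the signs of $LS\cdot16^m$ affine functions. The number of strings is thus at most

$$(8eLm16^m)^{w_d}\le(256eL)^S\le e^{12S}.$$

By Hoeffding's inequality, a uniform $x$ is within relative Hamming distance $1/4$ of a given string with probability at most $e^{-25S}$. So with probability at least $1/2$ it is at distance at least $1/4$ from all of them. This proves (c).

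Define two environments of depth $d+1$. Each chooses a uniform sign and returns $\pi_x^\pm$ for a random $x$. In the first, $x$ is a uniform string for the sign $+$ and a uniform codeword for the sign $-$. In the second, these roles are exchanged. Extend both to depth $D$ by point masses.

In the first environment, $\sigma=1/8$ has error $v$, by (a) and (b). Every $\sigma\le0$ has error at least $v+\gamma/16$, by (c). In the second, the same holds with the signs reversed.

If $n_d\le S/600000$, each sampled environment of depth $d$ reveals at most that many coordinates of its own independently drawn $x$. These are uniform in either case. The whole sample therefore has the same law in both environments, and on one of them the expected excess error is at least $\gamma/32$. □

**4.4. Comparison with previous work.** Products of block sizes are familiar in quantifier elimination. Formulas of linear real arithmetic can define doubly exponentially many integers [5, 15]. Upper bounds of product form on VC dimension and pseudo-dimension appear in [6, 8]. Those bounds grow with the size of the formula, whereas the complexity term $\Pi_d$ in Theorem 3 is independent of the sample sizes below level $d$.

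The closest lower bounds we know concern hyperparameter tuning. Le, Nguyen and Nguyen [8] construct a polynomial objective whose minimum over the inner parameters has pseudo-dimension at least the product of the inner and outer dimensions, in order. Nguyen and Nguyen [10] obtain tight bounds in that two-level setting. The construction in [8] uses bit extraction [2], as ours does, and enforces integrality with a large penalty.

With 0–1 loss there is no large penalty. Every requirement has to be enforced by a constant fraction of the examples, and the margin has to survive arbitrarily many levels. Theorem 1 achieves this using only linear inequalities. It is what turns a product bound on dimension into a lower bound for every proper learner at fixed accuracy.

## 5. Examples

**5.1. Deep chains.** Consider a chain of $D$ linear units. Each adds its own weighted inputs to the output of the previous unit, and the final output is thresholded. Freezing the units from first to last gives exactly our model. With $w$ weights per unit, choosing the first unit takes $\Theta((w+1)^D/\epsilon^2)$ top-level draws.

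Take $w=1$, so that $D=W$, and fix a sufficiently small $\epsilon$. Theorems 4 and 5 force $n_d\ge c2^d$ for every $d\ge2$. Theorem 3 shows that $n_d=O(W^22^d)$ suffices. The least total number of examples in a sample of shape $(n_1,\dots,n_W)$ is therefore

$$2^{W^2/2+O(W\log W)}.$$

**5.2. Bounded precision.** The hard instances use very long numbers, and this is necessary. Restrict the coordinates of $\theta_D$ to integers in $[0,2^b)$, where $b\ge4$, leaving the other blocks real. The proof of Theorem 4 applies with $m=\min\{\lfloor b/4\rfloor,\Pi_{D-1}\}$. For the upper bound, use either Theorem 3 or a union bound over the $2^{bw_D}$ choices at the top. For small $\epsilon$, the number of top-level draws becomes

$$\Theta\big(w_D\min\{b,\Pi_{D-1}\}/\epsilon^2\big).$$

Once there are about $\log_2b$ stages below the top, the bound obtained by counting bits cannot be improved by more than a constant factor.

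## 6. Conclusion and Discussion

For a halfspace frozen in blocks, the capacity that governs Staged Learning is a product over the stages. Empirical minimization uses the optimal number of top-level draws, up to an absolute constant. That number can be exponential in the number of weights, so counting weights does not by itself justify a deep hierarchy.

The lower bounds concern learners that commit to frozen weights. A learner that declines to freeze anything can fit each new task from $O(W/\epsilon^2)$ examples. They also use noisy tasks and unrestricted inputs, and say nothing about the realizable case or about losses with a margin.

Two questions remain open here. Theorem 5 gives the right dependence on $\Pi_d$ at intermediate levels, but only at constant accuracy. We also do not know the corresponding law for fully connected nets frozen layer by layer, beyond the case of one linear hidden layer in Theorem 2.

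## Appendix A. Notation

- $w_d$, the size of the block chosen at level $d$
- $\Pi_d=\prod_{j\le d}(w_j+1)$, with $\Pi_0=1$
- $n_d$, the number of draws from each environment of depth $d$
- $E_d$ and $V_d$, the error before and after minimizing over $\theta_d$
- $\tau$ and $\Gamma$, the baseline and margin of the integrality test
- $v$ and $\gamma$, the baseline and margin of a probe

## Appendix B. Proof of the Integrality Test Theorem

The proof has three steps. We encode a long integer by $w$ short ones. We then fold the encoding into a single short integer, with small error probability. Finally we iterate. The use of random combinations follows the idea of algebraic interactive proofs [9]. The encoding combines expander codes [13] with the pigeonhole argument of Siegel's lemma. All random linear forms below have finite support. Put $\delta=1/24000$.

**Lemma 8.** *There are absolute constants $a_0,K_0$ such that, for all integers $w\ge1$ and $a\ge a_0$, there exist a positive integer $M$, a linear form $\alpha$ on $\mathbb R^w$, and a random linear form $\mu$ on $\mathbb R^w$ satisfying:*

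1. *$\ln M\ge w(\ln a-K_0\sqrt{\ln a})$.*
2. *For each integer $|h|\le M$, some $u$ has $\alpha(u)=h$ and $\mu(u)\in\mathbb Z\cap[-a,a]$ surely.*
3. *If $\alpha(u)\notin\mathbb Z$, then $\Pr[\mu(u)\notin\mathbb Z]\ge\delta$.*

*Proof.* We will use twice that a random subset sum of numbers, not all integers, is a noninteger with probability at least $1/2$.

*Case $w\le\ln a$.* Put $b=\lfloor a/w\rfloor$, $M=b^w-1$ and $\alpha(u)=\sum_ib^{i-1}u_i$. Let $\mu$ be a random subset sum of the coordinates. For (2), use the base $b$ digits of $|h|$, multiplied by the sign of $h$. Claims (1) and (3) are immediate.

*Case $w>\ln a$.* Put $\ell=\lceil\sqrt{2w}\,\rceil$ and $S=w-2\ell-1$. For large $a_0$ we have $S\ge2$. Take the $S\times2S$ matrix $H$ of Lemma 4. Keep a basis of its rows, and add unit vectors to obtain a matrix $H'$ with $S$ independent rows. Its real kernel $\mathcal C$ has dimension $S$ and lies in $\ker H$.

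The rows of $H'$ have at most nine ones on average. By the arithmetic–geometric mean inequality, $H'$ takes at most $(9a)^S$ values on $\{0,\dots,a-1\}^{2S}$. Some fiber therefore has at least $(a/9)^S$ points. Choose a prime $P$ between $\frac12(a/9)^S$ and $(a/9)^S$, and let $Y$ consist of $P$ points of this fiber. For large $a_0$ we have $P>a$, so these points are distinct modulo $P$.

For uniform $\beta\in\{0,\dots,P-1\}^{2S}$, the expected number of ordered pairs in $Y^2$ that collide under $y\mapsto\langle\beta,y\rangle\bmod P$ is $2P-1$, counting equal pairs. By Cauchy–Schwarz, some $\beta$ gives an image of size greater than $P/2$. Fix such a $\beta$. Every residue is then a difference of two elements of the image. Consequently, every integer $|h|\le P$ can be written as

$$h=\langle\beta,y\rangle+Pz,\qquad y\in\mathcal C\cap\mathbb Z^{2S},\quad\|y\|_\infty\le a-1,$$

where $z$ is an integer with $|z|\le2S(a-1)+1\le2w(a-1)$.

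It remains to encode $z$. Let $\beta'\in\mathbb Z^{2\ell+1}$ list the number $1$ and the numbers $(a-1)j$ and $(a-1)\ell j$ for $1\le j\le\ell$. Write

$$|z|=z_0+(a-1)(j+\ell j'),\qquad 0\le z_0<a-1,\quad 0\le j,j'\le\ell .$$

This shows that $z=\langle\beta',e\rangle$ for an integer vector $e$ with $\|e\|_1\le a$.

Identify $\mathbb R^w$ linearly with $\mathcal C\times\mathbb R^{2\ell+1}$. Set $M=P$ and $\alpha(y,e)=\langle\beta,y\rangle+P\langle\beta',e\rangle$. With equal probabilities, let $\mu$ be a uniformly random coordinate of $y$ or a random subset sum of $e$. This gives (2). Claim (1) follows from $\ln P\ge S\ln(a/9)-\ln2$ and

$$(2\ell+1)\ln a\le6\sqrt w\ln a\le6w\sqrt{\ln a}.$$

For (3), some coordinate of $e$ or $y$ must be a noninteger. If it belongs to $e$, then $\mu$ is a noninteger with probability at least $1/4$. Otherwise, consider the nonempty set of noninteger coordinates of $y$. Since $Hy=0$, no row of $H$ meets this set exactly once. By Lemma 4 it has more than $S/6000$ elements, so $\mu$ selects one with probability at least $\delta$. □

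A constant detection probability per level would make the margin decay exponentially with depth. The next lemma makes that probability close to one. The obstacle is that a random integer multiple of a fraction with small denominator is often an integer. We deal with this by multiplying by a random power of $q!$.

**Lemma 9.** *There is an absolute constant $K$ with the following property. Let $w\ge1$, $q\ge2$ and $A$ be integers with $\ln A\ge Kq^6$. There exist a positive integer $A'$ and a random linear form $\lambda$ on $\mathbb R\times\mathbb R^w$ satisfying:*

1. *$\ln A'\ge(w+1)(\ln A-K\sqrt{\ln A})$.*
2. *For each integer $|g|\le A'$, some $u$ has $\lambda(g,u)\in\mathbb Z\cap[-A,A]$ surely.*
3. *If $g\notin\mathbb Z$, then $\Pr[\lambda(g,u)\in\mathbb Z]\le3/q$ for every $u$.*

*Proof.* Put $t=\lceil\delta^{-1}\ln q\rceil$ and $a=\lfloor A/(2tq(q!)^q)\rfloor$. For large $K$ we have $a\ge a_0$ and $\ln a\ge\ln A-2\sqrt{\ln A}$. Take $M,\alpha,\mu$ from Lemma 8. Choose a multiple $N$ of $(q!)^q$ in $[A/2,A]$, and put $A'=NM$. This gives (1).

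Independently, draw copies $\mu_1,\dots,\mu_t$ of $\mu$, uniform $s_1,\dots,s_t\in\{1,\dots,q\}$, and a uniform $J\in\{0,\dots,q-1\}$. Define

$$\lambda(g,u)=g-N\alpha(u)+(q!)^J\sum_{i=1}^ts_i\mu_i(u).$$

For (2), let $h$ be an integer nearest to $g/N$, and take $u$ from Lemma 8(2). Both $g-N\alpha(u)$ and the last term are then integers of absolute value at most $A/2$.

For (3), fix $g\notin\mathbb Z$ and $u$. Consider the $t$ elements $(q!)^J\mu_i(u)$ of the group $\mathbb R/\mathbb Z$. There are three cases.

- *Some element has order greater than $q$, possibly infinite.* The $q$ choices of its coefficient $s_i$ give distinct values of $\lambda$ modulo 1. This case contributes at most $1/q$.
- *All orders are at most $q$, but not all elements are zero.* One further multiplication by $q!$ makes all the elements zero. Given the $\mu_i$, at most one value of $J$ falls in this case. It contributes at most $1/q$.
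- *All elements are zero.* Then every $\mu_i(Nu)$ is an integer, and $\lambda\equiv g-\alpha(Nu)\pmod1$. If $\alpha(Nu)$ is an integer, then $\lambda$ is not. If $\alpha(Nu)$ is not an integer, Lemma 8(3) shows that this case has probability at most $(1-\delta)^t\le1/q$.

Adding the three contributions proves (3). □

*Proof of Theorem 1.* Put $q_j=12j^2$. Choose an absolute integer $A_0$ so large that $B_0=\ln A_0$ satisfies

$$B_0\ge40,\qquad B_02^{j-2}\ge Kq_j^6\ \text{ for all }j\ge1,\qquad\sum_{j\ge1}\frac K{\sqrt{B_02^{j-2}}}\le\frac12 .$$

Draw a uniform integer $r\in[-A_0,A_0]$, and then one of the inequalities $g\ge r$ and $g\le r$ with equal probabilities. The expected loss is

$$T_0(g)=\tfrac12-\Gamma_0\,\mathbf 1\big[g\in\mathbb Z\cap[-A_0,A_0]\big],\qquad\Gamma_0=\frac1{4A_0+2}.$$

Set $\tau=\frac12-\Gamma_0$.

At level $j$, apply Lemma 9 with $(w,q,A)=(w_j,q_j,A_{j-1})$, and put $A_j=A'$. The new test draws $\lambda$ and runs the previous test on the input $\lambda(g,\theta_j)$. For $j=1$, this means mixing the base distributions into one task. All inequalities remain weak and affine, and

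$$T_j(g)=\min_{\theta_j}\mathbb E_\lambda\,T_{j-1}\big(\lambda(g,\theta_j)\big).$$

If the last block is empty, use $\lambda=g$ and $A_d=A_{d-1}$ at that level.

We check that Lemma 9 always applies. Writing $B_j=\ln A_j$, its first claim gives

$$\frac{B_j}{\Pi_j}\ge\frac{B_{j-1}}{\Pi_{j-1}}\Big(1-\frac K{\sqrt{B_{j-1}}}\Big).$$

By induction and the choice of $B_0$, we have $B_j\ge B_0\Pi_j/2$. In particular $B_{j-1}\ge B_02^{j-2}\ge Kq_j^6$ at every step, and $A_d\ge2^{20\Pi_d}$.

By induction, $T_j\ge\tau$ everywhere. Lemma 9(2) gives $T_j(g)=\tau$ for integers $|g|\le A_j$. For $g\notin\mathbb Z$, Lemma 9(3) gives

$$T_d(g)-\tau\ge\Gamma_0\prod_{j\le d}\Big(1-\frac3{q_j}\Big)\ge\Gamma_0\Big(1-\frac{\pi^2}{24}\Big)\ge\frac{\Gamma_0}2 .$$

Take $\Gamma=\Gamma_0/2$. □
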